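\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\bj}{\mathbf j}
\newcommand{\bh}{\mathbf h}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The signature of Gaussian Hankel matrices]
{Logarithmic fluctuations of the signature of Gaussian Hankel matrices}
\author{Claude}
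\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the signature of the $n\times n$ Hankel matrix whose $2n-1$ entries are
independent standard Gaussian variables. We prove that its variance lies between
constant multiples of $\log n/(\log\log n)^4$ and $\log n\,\log\log n$, and that its
absolute value is $(\log n)^{1/2+o(1)}$ in probability. The upper bound also holds for
the difference between the numbers of eigenvalues above $y$ and below $-y$, uniformly
in $y$, and for the linear eigenvalue statistic of every odd function of bounded
variation. The proofs use two symmetries of white noise on the circle, an estimate for
harmonic functions and bilinear identities for Hankel determinants.
\end{abstract}

\maketitle

\section{Introduction}

Given an input sequence $\{x_k\}_{k\ge0}$ of real random variables, put
\begin{equation}\label{eq:model}
H_n=(x_{i+j})_{i,j=0}^{n-1}\quad\text{and}\quad A_n=H_n/\sqrt n .
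\end{equation}
The linear eigenvalue statistic of the Hankel matrix $A_n$ with test function $\phi$ is
$\Tr\phi(A_n)$. For i.i.d.\ standardized inputs, the limiting spectral distribution of
$A_n$ exists and is symmetric \cite{BDJ}. The fluctuations around it depend on the parity
of $\phi$. Liu, Sun and Wang \cite{LSW} showed that even monomials have Gaussian
fluctuations of order $\sqrt n$. Kumar and Maurya \cite{KM} obtained a process version for
band matrices with Brownian motion entries, and proved that odd monomials vanish under
the normalization that suits even ones. The size of the odd traces was found later.

\begin{result}[Kumar, Maurya and Saha {\cite[Theorem 2]{KMS}}]\label{res:KMS}
Suppose the $x_k$ are independent, with mean $0$, variance $1$ and uniformly bounded
moments of each order. For odd $p\ge3$, all moments of $\Tr A_n^p$ converge, without
normalization, and the limits are not the moments of a Gaussian law.
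\end{result}

Thus the positive and negative halves of the spectrum fluctuate almost as mirror images,
as far as polynomials can tell. We ask whether this remains true when the eigenvalues are
counted. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H_n$, and define
\[
\xi_n(y)=\#\{i:\lambda_i>y\}-\#\{i:\lambda_i<-y\},\qquad y\ge0 .
\]
The number $\xi_n(0)=\sig H_n$ is the \emph{signature}, the linear statistic of
$\phi=\sgn$. For the invariant Gaussian ensembles, the number of positive eigenvalues
has variance of order $\log n$ (see \cite{MNSV} and the references there). Those
ensembles have an explicit eigenvalue density and a rigid spectrum. Neither is available
here, and we know of no earlier determination of the size of $\sig H_n$.

From now on the $x_k$ are \emph{independent standard Gaussian variables}. Up to a scalar,
$H_n$ is then the Brownian Hankel matrix of \cite{KM} at a fixed time, with full bandwidth
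and with all $2n-1$ entries present and independent. Our first theorem says that the
mirror symmetry holds at every level.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge16$ and $y\ge0$,
\[
\E\,\xi_n(y)^2\le C\log n\,\log\log n .
\]
Consequently, for every odd function $\phi$ of finite total variation
$\|\phi\|_{\mathrm{TV}}$,
\[
\E\big(\Tr\phi(A_n)\big)^2\le C\|\phi\|_{\mathrm{TV}}^2\log n\,\log\log n .
\]
\end{theorem}

The second theorem shows that the signature, unlike the traces in Result~\ref{res:KMS},
is not tight, and that Theorem~\ref{thm:upper} is sharp up to a power of $\log\log n$.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$,
\[
\sup_{y\in\mathbb R}\ \P\Big(|\sig H_n-y|\le
c_\eta\frac{\sqrt{\log n}}{(\log\log n)^2}\Big)\le\eta .
\]
\end{theorem}

The law of $\sig H_n$ is symmetric, so the two theorems give, for large $n$,
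\begin{equation}\label{eq:main}
\frac{c\log n}{(\log\log n)^4}\le\var(\sig H_n)\le C\log n\,\log\log n .
\end{equation}
They also give $\log|\sig H_n|/\log\log n\to1/2$ in probability.

The closest deterministic results concern infinite Hankel operators. Megretskii, Peller
and Treil \cite{MPT} proved that their spectral multiplicity is almost symmetric.
Pushnitski and Yafaev \cite{PY} proved a symmetry principle for eigenvalue asymptotics,
which breaks down when the symbol is singular at $\pm1$. In our proofs the logarithm counts the
scales at which the point $1$ can be approached. We also borrow Kane's argument for
Gaussian noise sensitivity \cite{Kane}, Domar's doubling argument \cite{Domar}, the idea
of Nevanlinna's lemma on the logarithmic derivative, and Wegner's spectral averaging
\cite{Wegner}. Sen and Vir\'ag \cite{SV} used spectral averaging for Toeplitz matrices.

Section~\ref{sec:prelim} collects notation and classical facts. Theorem~\ref{thm:upper}
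is proved in Section~\ref{sec:upper}. In Section~\ref{sec:weighted} we introduce a family
of weighted Hankel matrices and state two propositions about them. In
Section~\ref{sec:lower} we prove these propositions and deduce Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants, which may change from line to line.
We assume that $n$ is large and write $\Lambda=\log\log n$. The trace norm is
$\|\cdot\|_1$.

Let $\mathbb T=\{z=e^{i\theta}\}$ carry the measure $d\theta/2\pi$, and let $\LL$ be the
real Hilbert space of functions in $L^2(\mathbb T)$ with real Fourier coefficients. A
\emph{white noise} is an isonormal Gaussian process on $\LL$. Extend the input sequence to
$k\in\mathbb Z$, and put $X(f)=\sum_kx_k\hat f(k)$. This is a white noise, and so is its
composition with any isometry of $\LL$. For a finite-dimensional space $V\subset\LL$ of
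bounded functions, define the symmetric operator $H_V=H_V(X)$ on $V$ by
\[
\langle H_Vf,g\rangle=X(fg).
\]
If $\PP_m$ denotes the real polynomials of degree less than $m$, then $H_{\PP_m}=H_m$.

\begin{result}[Jensen's formula and Landau's lemma, {\cite[\S3.9]{Titch}}]\label{res:landau}
Let $f$ be holomorphic on $|z|\le1$, with $f(0)\ne0$ and $|f|\le e^M|f(0)|$, where
$M\ge1$. Then $f$ has at most $CM$ zeros $z_j$ in $|z|\le1/2$, and
$|f'/f-\sum_j(z-z_j)^{-1}|\le CM$ on $|z|\le1/4$.
\end{result}

\begin{result}[Geronimo--Case, Borodin--Okounkov; see \cite{BW}]\label{res:BO}
Let $w=\exp\sum_{k\ge1}c_kz^k$, where the series converges near the closed unit disc. The
$m\times m$ Toeplitz determinant with symbol $|w|^2$ equals
$\exp(\sum_kk|c_k|^2)\det(I-K_m)$. Here $K_m$ is a product of two Hankel operators, and
$\|K_m\|_1\le\sum_{|p|>m}|p|\,|\widehat{(w/\bar w)}(p)|^2$.
\end{result}

We also need three classical identities of Toda type. For a linear functional $Y$ on
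polynomials, write
\[
D_m[r_1,\dots,r_l]=\det\Big(Y\big(z^{i+j}(z-r_1)\cdots(z-r_l)\big)\Big)_{i,j=0}^{m-1}.
\]
This is a symmetric polynomial in $r_1,\dots,r_l$. We denote its derivative in the first
argument by $\partial_1$.

\begin{lemma}\label{lem:identities}
Put $D=D_{m-1}$, $P(r)=D_m[r]$ and $R_s(r)=(r-s)D[r,s]$. Then
\begin{align}
(r-s)^2D_m[\,]\,D_{m-2}[r,r,s,s]&=D[r,r]D[s,s]-D[r,s]^2,\label{eq:A}\\
(s-u)D[r,r]D[s,u]&=R_s'(r)R_u(r)-R_u'(r)R_s(r),\label{eq:B}\\
P(s)D[r,r,r]-P(r)D[r,r,s]&=(r-s)\big(P(r)\partial_1D[r,r,s]-P'(r)D[r,r,s]\big).\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
The identities are polynomial, so we may assume that all the data are generic. Equation
\eqref{eq:A} is the Desnanot--Jacobi identity for the form $Y(fg)$ in the basis consisting
of $z-r$, $z-s$ and $(z-r)(z-s)z^i$, $i<m-2$.

By Heine's formula, $Y(Pz^j)=0$ for $j<m$. The same formula shows that $R_s$ belongs to
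the two-dimensional space of polynomials $R$ of degree at most $m$ with $Y(Rz^j)=0$ for
$j<m-1$. Expanding such an $R$ in the basis $R_s,R_u$ gives
\begin{equation}\label{eq:three}
(s-u)D[s,u]R(r)=(r-u)D[r,u]R(s)-(r-s)D[r,s]R(u).
\end{equation}
For \eqref{eq:B}, take $R=R_v$, divide by $r-v$ and let $v\to r$. For \eqref{eq:C}, apply
\eqref{eq:three} to the functional $Y((z-r)\,\cdot)$ with $R=P$, and differentiate in $u$
at $u=r$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We begin with two lemmata. The first gives a family of measure-preserving maps that
change $\xi_n(y)$ very little. For $\Re\alpha>0$ and $s=\tan(\theta/2)$, put
\[
u_\alpha(\theta)=\frac{(\alpha+is)(\bar\alpha+is)}{(\bar\alpha-is)(\alpha-is)}
=\exp\big(2i[\arg(\alpha+is)-\arg(\alpha-is)]\big).
\]
Since $u_\alpha\in\LL$ and $|u_\alpha|=1$, the process $X(u_\alpha\,\cdot)$ is a white
noise.

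\begin{lemma}\label{lem:allpass}
Replacing $X$ by $X(u_\alpha\,\cdot)$ changes $\xi_n(y)$ by at most $2$.
\end{lemma}

\begin{proof}
Write $f^\#(z)=\overline{f(\bar z)}$. The Hermitian form of $H_n$ on complex polynomials of
degree less than $n$ is $p\mapsto X(pp^\#)$. Since $is=(z-1)/(z+1)$, the function
$b=(\alpha+is)/(\bar\alpha-is)$ is a M\"obius function of $z$. It is unimodular on
$\mathbb T$, and $u_\alpha=bb^\#$. The new form is therefore $p\mapsto X((bp)(bp)^\#)$.
There is a hyperplane of $p$'s for which $bp$ is again a polynomial of degree less than
$n$, and $p\mapsto bp$ is an isometry. So the two matrices have unitarily equivalent
compressions of dimension $n-1$. By interlacing, each of the two counts in $\xi_n(y)$
changes by at most $1$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $h$ be harmonic on the unit disc $\mathbb D$, with $|h(0)|=\pi/2$ and $|h|\le B$, where
$B\ge16$. Then $\int_{\mathbb D}\sin^2h\,dA\ge c/\log\log B$.
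\end{lemma}

\begin{proof}
\textbf{Step 1.} We show that there are absolute constants $G_0\ge e$ and $c_0>0$ with the
following property. If $F$ is holomorphic on $\overline{\mathbb D}$, $G=|F'(0)|\ge G_0$ and
$|F'|\le G^2$, then $\int_{\mathbb D}\sin^2(\Re F)\,dA\ge c_0$.

Put $f=F'$. Since $\log|f|$ is subharmonic and at most $2\log G$, we have $|f|\ge\sqrt G$
on at least a third of the disc $|z|\le1/8$. Fix a smooth cutoff $\beta_1$ that equals $1$
on this disc and is supported in $|z|<1/4$. Fix a smooth $\beta_2:\mathbb R\to[0,1]$ that
vanishes below $1/2$ and equals $1$ above $1$. The weight
$\omega=\beta_1\,\beta_2(|f|/\sqrt G)$ takes values in $[0,1]$ and satisfies
$\int\omega\ge c$. Since $\partial_z\sin(2\Re F)=f\cos(2\Re F)$, integration by parts and
Result~\ref{res:landau} give
\[
\Big|\int\omega\cos(2\Re F)\Big|\le\int\Big|\partial_z\frac\omega f\Big|
\le\frac C{\sqrt G}\int_{|z|\le1/4}\Big(1+\Big|\frac{f'}f\Big|\Big)
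\le\frac{C\log G}{\sqrt G}.
\]
The claim follows from $2\sin^2x=1-\cos2x$.

\textbf{Step 2.} Write $h=\Re F$. Let $J=\lceil C_1\log\log B\rceil$, with $C_1$ a large
constant. Put $\varrho=1/(4J)$ and $m_j=\varrho\max_{|z|\le j\varrho}|F'|$. Then
$m_j\le CB$ for $j\le2J$.

Suppose that $m_J\le G_0$. Then $h$ is $(G_0/\varrho)$-Lipschitz on $|z|\le1/4$. By the mean
value property, each circle $|z|=r$ contains a point where $h=h(0)$. For
$1/8\le r\le1/4$, the circle therefore contains an arc of length $c\varrho$ on which
$\sin^2h\ge c$. Integration in $r$ gives the lower bound $c/J$.

Suppose instead that $m_J>G_0$. At most $\log_2\log(CB)\le J/2$ of the indices
$j\in[J,2J)$ satisfy $m_{j+1}>m_j^2$. For each of the others, choose $z_j$ on
$|z|=j\varrho$ where $|F'|$ is largest, and apply Step~1 to $F(z_j+\varrho\,\cdot)$. The
disc $|z-z_j|<\varrho$ contributes at least $c_0\varrho^2$ to the integral. No point lies in
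more than two of these discs, so the integral is at least $c_0\varrho^2J/4\ge c/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The variable $\Phi=\xi_n(y)$ is an odd function of $x_0,\dots,x_{2n-2}$. Its Wiener chaos
expansion (see \cite{Janson}) is thus $\Phi=\sum_{r\text{ odd}}I_r(\Phi_r)$, where $\Phi_r$
is a symmetric trigonometric polynomial on $\mathbb T^r$ with frequencies in
$\{0,\dots,2n-2\}^r$. Let $\nu$ be the measure on the disjoint union of these tori that has
density $r!\,|\Phi_r|^2$ on $\mathbb T^r$. Its total mass is $\|\nu\|=\E\Phi^2$.

To a point $(\theta_1,\dots,\theta_r)$ we attach the function
\[
h(\alpha)=\sum_{j=1}^r\big[\arg(\alpha+is_j)-\arg(\alpha-is_j)\big],
\qquad s_j=\tan(\theta_j/2).
\]
It is harmonic in $\Re\alpha>0$, and $|h|\le\pi r$. Replacing $X$ by $X(u_\alpha\,\cdot)$
multiplies $\Phi_r$ by $\prod_ju_\alpha(\theta_j)=e^{2ih(\alpha)}$. Hence
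Lemma~\ref{lem:allpass} gives
\begin{equation}\label{eq:locked}
\int\sin^2h(\alpha)\,d\nu\le1\qquad\text{for every }\alpha .
\end{equation}

We next discard two small parts of $\nu$. Following \cite{Kane}, let
$X_\beta=X\cos\beta+X'\sin\beta$, where $X'$ is an independent white noise. The function
$\det(H_n(X_\beta)-y)\det(H_n(X_\beta)+y)$ is a stationary trigonometric polynomial in
$\beta$. It is almost surely nonzero, and has degree at most $2n$. So it vanishes
somewhere in $[0,\beta]$ with probability at most $n\beta$. If it does not, then
$\Phi(X_\beta)=\Phi(X)$. Since $|\Phi|\le n$,
\[
2\int(1-\cos^r\beta)\,d\nu=\E\big(\Phi(X_\beta)-\Phi(X)\big)^2\le4n^3\beta .
\]
Taking $\beta=n^{-3}$, we get $\nu(r>n^6)\le C$.

A trigonometric polynomial $p$ with at most $2n$ frequencies satisfies
$\|p\|_\infty^2\le2n\|p\|_2^2$. We apply this in each variable separately. It shows that the
points with $r\le n^6$ and some $|s_j|\notin[n^{-8},n^8]$ have mass at most
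$Cn^6\cdot n\cdot n^{-8}\|\nu\|$. Thus the set
\[
\Omega=\{r\le n^6,\ n^{-8}\le|s_j|\le n^8\text{ for all }j\}
\]
satisfies $\nu(\Omega)\ge\|\nu\|/2-C$.

Fix a point of $\Omega$. For real $\alpha$ we have $h(\alpha)=2\sum_j\arctan(s_j/\alpha)$.
So $|h(n^{15})|\le2/n$ and $|h(n^{-15})-\pi\sum_j\sgn s_j|\le2/n$. \emph{Because $r$ is
odd}, $\sum_j\sgn s_j\ne0$. Hence $|h(\alpha_0)|=\pi/2$ for some
$\alpha_0\in[n^{-15},n^{15}]$. The disc $|\alpha-\alpha_0|<\alpha_0/2$ lies in
\[
\mathcal R=\{|\arg\alpha|\le\pi/6,\ n^{-16}\le|\alpha|\le n^{16}\}.
\]
Lemma~\ref{lem:wall} on this disc gives
$\int_{\mathcal R}|\alpha|^{-2}\sin^2h(\alpha)\,dA\ge c/\Lambda$. Integrating over $\Omega$
and using \eqref{eq:locked}, we obtain
\[
\frac{c\,\nu(\Omega)}\Lambda\le\int_{\mathcal R}\frac{dA}{|\alpha|^2}\le C\log n .
\]
This proves the first assertion. Bounded $n$ are covered by enlarging $C$.

For the second, there is a signed measure $\mu$ on $[0,\infty)$, of total variation at most
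$\|\phi\|_{\mathrm{TV}}$, such that $\phi(x)=\sgn(x)\,\mu([0,|x|))$ outside a countable set.
Almost surely no eigenvalue of $A_n$ lies in that set, and then
$\Tr\phi(A_n)=\int\xi_n(y\sqrt n)\,d\mu(y)$. Now apply Minkowski's inequality.
\end{proof}

\section{Some weighted Hankel matrices}\label{sec:weighted}

Put $\varepsilon=10^{-3}$ and $L=\lfloor\varepsilon\log n\rfloor$. For $1\le a\le L$, let
\[
t_a=1-e^{-a}(1+U_a),
\]
where the $U_a$ are uniform on $[-1/8,1/8]$, independent of each other and of $X$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_{ab}:=\log(1-t_at_b)=-\min(a,b)+O(1),\qquad
\log|t_a-t_b|=\Gamma_{ab}+O(1)\quad(a\ne b).
\end{equation}
For $\bk\in\{0,\dots,100\}^L$ and $|m-n|\le\log n$, define
\[
g_\bk(z)=\prod_a(1-t_az)^{k_a},\qquad w_\bk=g_\bk^{1/2},\qquad V(m,\bk)=w_\bk\PP_m .
\]
The first proposition says that the weight has almost no effect on the signature or on the
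determinant of $H_{V(m,\bk)}$.

\begin{proposition}\label{pro:compare}
Fix the $t_a$ and a vector $\bj\in\{-100,\dots,100\}^L$. There is a white noise $X'$, a
function of $X$, with the following property. Whenever $|m-n|\le\log n$ and
$\bk,\bk+\bj\in\{0,\dots,100\}^L$, the operators $H=H_{V(m,\bk)}(X')$ and
$\tilde H=H_{V(m,\bk+\bj)}(X)$ satisfy
\[
\P(\sig H\ne\sig\tilde H)+\E\big|\log|\det H|-\log|\det\tilde H|\big|\le Cn^{-1/40}.
\]
\end{proposition}

Now fix an integer $M$ with $0\le M\le L$. Let $\KK$ be the set of
$\bk\in\{0,\dots,100\}^L$ for which $|\bk|=\sum_ak_a$ is even. For $\bk\in\KK$, put
\[
m(\bk)=n+M+25L-|\bk|/2,
\]
so that $|m(\bk)-n|\le\log n$, and define
\[
\tau(\bk)=\det\big(X(g_\bk z^{i+j})\big)_{i,j=0}^{m(\bk)-1},\qquad
F(\bk)=\log|\det H_{V(m(\bk),\bk)}| .
\]
With $e_a$ the coordinate vectors of $\mathbb Z^L$, let
\[
\rho_{ab}(\bk)=\frac{\tau(\bk+e_a+e_b)^2}{|\tau(\bk+2e_a)\,\tau(\bk+2e_b)|}.
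\]
By \eqref{eq:A}, this ratio measures the interaction between the scales $a$ and $b$. The
second proposition says that distant scales rarely interact strongly.

\begin{proposition}\label{pro:decouple}
Let $\bk\in\KK$ have entries in $[40,60]$, and let $1\le a<b<L$. Then
\[
\P\big(\rho_{ab}(\bk)\ge1\big)\le\frac{C\Lambda^3}{b-a},
\]
where the probability is taken over both $X$ and the $t_a$.
\end{proposition}

In the rest of this section the $t_a$ are fixed, and we record some properties of
$V=V(m,\bk)$. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$, uniformly
in all the parameters. Put
\[
\psi(\theta)=\psi_\bk(\theta)=\sum_ak_a\arg(1-t_ae^{i\theta}),\qquad
\Theta=z^me^{i\psi}=z^mw_\bk/\bar w_\bk .
\]
The function $\psi$ is odd and periodic, and
\begin{equation}\label{eq:psi}
|\psi|\le C\log n,\qquad|\psi^{(r)}|\le C_rn^{\varepsilon r}\quad(r\ge1).
\end{equation}
So the Fourier coefficients of $e^{i\psi}$ of index $|q|\ge p$ have $\ell^2$ norm at most
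$C_r(n^\varepsilon/p)^r$.

Let $P_+$ be the projection onto the Hardy space, and put $P_-=I-P_+$ and
$Q=\Theta P_+\bar\Theta$. Since $w_\bk^{\pm1}$ are bounded analytic functions, the
complexification of $V$ is $\ker P_-\cap\ker Q$. The map $f^\flat=\bar z\Theta\bar f$ is an
isometric involution of $V$, and
\begin{equation}\label{eq:flat}
\|Qf\|=\|P_-f^\flat\|\qquad\text{for all }f\in L^2(\mathbb T).
\end{equation}
If $f$ is a unit vector in the complexification of $V$, then $\bar\Theta f$ has only negative
frequencies. By \eqref{eq:psi}, it follows that
\begin{equation}\label{eq:tail}
\sum_{j>2n}|\hat f(j)|\ \text{ is negligible},\qquad\text{and hence}\quad\|f\|_\infty^2\le Cn .
\end{equation}
Also $\|P_-Q\|_1\le\sum_{p\ge1}p|\hat\Theta(-p)|$ is negligible. The nonzero spectrum of
$P_-+Q$ differs from $1$ only by the singular values of $P_-Q$. Therefore the projection
onto the complexification of $V$ satisfies
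\begin{equation}\label{eq:proj}
P_V=I-P_--Q+(\text{an operator of negligible trace norm}).
\end{equation}
Finally, the Gram matrix of the basis $w_\bk z^i$ is the Toeplitz matrix with symbol
$|w_\bk|^2$. Result~\ref{res:BO} and \eqref{eq:psi} give
\begin{equation}\label{eq:szego}
F(\bk)=\log|\tau(\bk)|+\tfrac14\,\bk^T\Gamma\bk+o(1),
\end{equation}
with a uniform, nonrandom bound on the error.

Let $K=\lceil n^{2\varepsilon}\rceil$. Define $\Pi:V\to\mathbb R^{2K}$ by listing the Fourier
coefficients of index $0,\dots,K-1$ of $f$ and of $f^\flat$.

\begin{lemma}\label{lem:wegner}
Let $(\lambda_j,f_j)$ be orthonormal eigenpairs of $H_V$. For every interval $J$,
\[
\E\,\#\{j:\lambda_j\in J\}\le C\sqrt n\,|J|,\qquad
\E\sum_{\lambda_j\in J}\|\Pi f_j\|^2\le C\sqrt K\,|J| .
\]
In particular, $H_V$ is almost surely invertible and $\P(\|H_V^{-1}\|>u)\le C\sqrt n/u$.
\end{lemma}

\begin{proof}
Fix $|\zeta|<1$ and let $h=\sum_{k\ge0}(\Re\zeta^k)z^k$. Condition on the part of $X$
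orthogonal to $h$, and let $Z=X(h)/\|h\|$. Then $H_V=H^0+ZB/\|h\|$, where
$\langle Bf,g\rangle=\Re(f(\zeta)g(\zeta))$. The operator $B$ has rank at most $2$.

Choose analytic eigenvalue branches $\lambda_j(Z)$. For almost every $Z$, branches that meet
at $Z$ coincide identically. Hence $\|h\|\lambda_j'(Z)=\Re f_j(\zeta)^2$ for any choice of
eigenbasis. For almost every $y$, the function $\det(H_V-y)$ is a nonzero polynomial in $Z$
of degree at most $2$. So
$\sum_j\int1_J(\lambda_j)|\lambda_j'|\,dZ\le2|J|$. The density of $Z$ is less than $1/2$,
and thus $\E\sum_{\lambda_j\in J}|\Re f_j(\zeta)^2|\le\|h\||J|$. The same argument applies to
imaginary parts, and we obtain
\[
\E\sum_{\lambda_j\in J}|f_j(\zeta)|^2\le2(1-|\zeta|^2)^{-1/2}|J| .
\]
Averaging over $|\zeta|=1-1/p$, where $p\ge2$, gives
\[
\E\sum_{\lambda_j\in J}\ \sum_{0\le k<p}\hat f_j(k)^2\le C\sqrt p\,|J| .
\]
The choice $p=2n+1$, with \eqref{eq:tail}, proves the first bound. For the second, take
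$p=K$. The coefficients of $f_j^\flat$ obey the same estimate, because
$X(f^\flat g^\flat)=X^\flat(fg)$ for the white noise
$X^\flat(f)=X(\bar z^2\Theta^2\bar f)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{Proof of Proposition \ref{pro:compare}}

The idea is to absorb the extra weight into a small change of variable on the circle. Write
$V=V(m,\bk)$, $\tilde V=V(m,\bk+\bj)$ and $\psi=\psi_\bk$. Let $\chi=\psi_{\bk+\bj}-\psi_\bk$.
This function depends only on $\bj$ and satisfies \eqref{eq:psi}. The map
$\varphi(\theta)=\theta+\chi(\theta)/n$ is an odd diffeomorphism of the circle. Define
\[
X'(f)=X\big((f\circ\varphi)(\varphi')^{1/2}\big),\qquad
Uf=(f\circ\varphi)(\varphi')^{1/4}.
\]
Then $X'$ is a white noise, independent of the choice of $m$ and $\bk$, and
\begin{equation}\label{eq:exact}
X(Uf\cdot Ug)=X'(fg).
\end{equation}

\smallskip\noindent\textbf{Step 1: $U$ almost maps $V$ into $\tilde V$.}
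We have $Uz^j=z^ju_j$, where $u_j=e^{ij\chi/n}(\varphi')^{1/4}$. For $0\le j\le2n$,
\eqref{eq:psi} gives $|u_j^{(r)}|\le C_rn^{\varepsilon r}$. Hence $\|P_-Uz^j\|$ is negligible
for $K\le j\le2n$. For $0\le j<K$,
\[
\|P_-Uz^j\|\le\|u_j-1\|_\infty\le CK(\log n)/n .
\]
Together with \eqref{eq:tail}, this shows that for $f\in V$,
\begin{equation}\label{eq:left}
\|P_-Uf\|\le Cn^{-1+4\varepsilon}\|\Pi f\|+\delta_n\|f\|,
\end{equation}
where $\delta_n$ is negligible. The involution of $\tilde V$ sends $Uf$ to $v\,U(f^\flat)$,
where
\[
v=\exp\Big(i\Big[\Big(1-\frac{m-1}n\Big)\chi+\psi-\psi\circ\varphi\Big]\Big).
\]
Here $\|v-1\|_\infty\le CK(\log n)/n$ and $|v^{(r)}|\le C_rn^{\varepsilon r}$. We may
therefore repeat the argument with $vu_j$ in place of $u_j$. By \eqref{eq:flat}, the bound
\eqref{eq:left} also holds for $\|\tilde QUf\|$, where $\tilde Q$ is the projection
associated with $\tilde V$. By \eqref{eq:proj}, it then holds for $\|Rf\|$, where
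$R=(I-P_{\tilde V})U|_V$. So $R$ factors through the map
$f\mapsto(n^{-1+4\varepsilon}\Pi f,\delta_nf)$ with bounded norm. That is,
\begin{equation}\label{eq:R}
R=R_0\Pi+R_1,\qquad\|R_0\|_\HS^2\le CKn^{-2+8\varepsilon}\le Cn^{-2+10\varepsilon},
\qquad\|R_1\|\text{ negligible}.
\end{equation}
Put $T=P_{\tilde V}U|_V=U|_V-R:V\to\tilde V$.

\smallskip\noindent\textbf{Step 2: $T$ almost preserves volume.}
We have $T^*T=I+P_V\omega P_V-R^*R$ on $V$, where $\omega$ is multiplication by
\[
(\varphi'\circ\varphi^{-1})^{-1/2}-1=-\chi'/(2n)+O(n^{-2+3\varepsilon}).
\]
In particular $\|T^{\pm1}\|\le2$, and
$\log\det T^*T=-\Tr(P_V\chi')/(2n)+O(n^{-1+3\varepsilon})$. The operator $P_+-Q$ has the smooth
kernel $(1-\Theta(\theta)\overline{\Theta(\theta')})/(1-e^{i(\theta-\theta')})$, whose
diagonal is $m+\psi'$. As $\int\chi'=0$, \eqref{eq:proj} gives
\[
\Tr(P_V\chi')=\int(m+\psi')\chi'\,\frac{d\theta}{2\pi}+o(1)=O(n^{2\varepsilon}).
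\]
Thus $\log\det T^*T=O(n^{-1+3\varepsilon})$. It is therefore enough to compare $H$ with
$H^1=T^*\tilde HT$.

\smallskip\noindent\textbf{Step 3: comparison of the forms.}
By \eqref{eq:exact},
\[
\langle(H^1-H)f,g\rangle=-X(Rf\cdot Ug)-X(Tf\cdot Rg).
\]
For an orthonormal basis $f_j$ of $V$, \eqref{eq:tail} gives
$\sum_j(|Uf_j|^2+|Tf_j|^2)\le Cn$ pointwise. Using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:diff}
H^1-H=\Pi^*B_1+B_2^*\Pi+N,\qquad\E\|B_i\|_\HS^2\le Cn^{-1+10\varepsilon},
\end{equation}
where $\E\|N\|_1^2$ is negligible. Lemma~\ref{lem:wegner} gives
\[
\E\sum_{|\lambda_j|\ge1/n}\frac{\|\Pi f_j\|^2}{|\lambda_j|}\le C\sqrt K\log n+2K
\le Cn^{2\varepsilon}
\]
for the eigenpairs of $H$. Let $\gamma=1/10$. Outside an event $\mathcal B$ of probability at
most $Cn^{-\gamma}$, we therefore have $\|N\|_1\le1/n$ and
\[
\|H^{-1}\|\le n^{1/2+\gamma},\qquad
\|\Pi|H|^{-1/2}\|_\HS^2\le n^{2\varepsilon+\gamma},\qquad
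\|B_i\|_\HS^2\le n^{-1+10\varepsilon+\gamma}.
\]
Hence, outside $\mathcal B$,
\[
\big\||H|^{-1/2}(H^1-H)|H|^{-1/2}\big\|_1
\le2n^{-1/4+6\varepsilon+3\gamma/2}+n^{-1/2+\gamma}\le n^{-1/20}.
\]
In that case $\sig H^1=\sig H$, and $|\log|\det H^1/\det H||\le Cn^{-1/20}$.

It remains to bound the contribution of $\mathcal B$ to the expectation. Let
$\mu=\max(\|H^{-1}\|,\|(H^1)^{-1}\|)$. The operator $H^1-H-N$ has rank at most $4K$, so
\[
\big|\log|\det H^1/\det H|\big|\le4K\log(1+\mu\|H^1-H\|)+m\log(1+\mu\|N\|).
\]
Lemma~\ref{lem:wegner}, applied to $H$ and $\tilde H$, gives $\E\mu^{1/2}\le Cn^{1/4}$. By this
and \eqref{eq:diff}, the right side has $L^2$ norm at most $CK\log n$. For its second term,
use $\log^2(1+x)\le Cx^{1/4}$. So $\mathcal B$ contributes at most
$Cn^{-\gamma/2}K\log n\le Cn^{-1/40}$. This completes the proof.\qed

\subsection{Proof of Proposition \ref{pro:decouple}}

From here on, expectations include the $t_a$. We need two lemmata.

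\begin{lemma}\label{lem:logder}
For $\bk\in\KK$ and $1\le a\le L$,
\[
\E\log\Big(1+e^{-a}\Big|\frac{\partial_{t_a}\tau(\bk)}{\tau(\bk)}\Big|\Big)\le C\Lambda .
\]
\end{lemma}

\begin{proof}
Fix $t_b$ for $b\ne a$. Let $\zeta_0=1-e^{-a}$, and let $\mathsf M(\zeta)$ be the matrix that
defines $\tau(\bk)$, with $t_a$ replaced by a complex number $\zeta$ in the disc
$|\zeta-\zeta_0|\le e^{-a}/2$. Passing from $\zeta_0$ to $\zeta$ multiplies $g_\bk$ by
$G(z)=((1-\zeta z)/(1-\zeta_0z))^{k_a}$. We have $G(0)=1$, and $|G^{\pm1}|\le C$ on the unit
disc.

For $i<m$, write $Gz^i$ as a polynomial of degree less than $m$ plus $z^mr_i$. All the $r_i$
lie in the space $(1-\zeta_0z)^{-k_a}\mathbb C\PP_{k_a}$, of dimension $k_a$. Hence
\[
\mathsf M(\zeta)=\mathsf T\,\mathsf M(\zeta_0)+\mathsf N,\qquad
\operatorname{rank}\mathsf N\le100,
\]
where $\mathsf T$ is the unipotent triangular Toeplitz matrix of $G$, and
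$\|\mathsf T^{\pm1}\|\le C$. It follows that
\[
\log\Big|\frac{\det\mathsf M(\zeta)}{\det\mathsf M(\zeta_0)}\Big|
\le100\log\big(1+C\|\mathsf M(\zeta_0)^{-1}\|\,\|\mathsf N\|\big).
\]
Here $\|\mathsf N\|\le n^C\max_{0\le j\le3n}|x_j|$. Since $|g_\bk|\ge e^{-CL^2}$ on $\mathbb T$,
we also have $\|\mathsf M(\zeta_0)^{-1}\|\le e^{CL^2}\|H_V^{-1}\|$, where $V$ is the space
corresponding to $t_a=\zeta_0$. By Lemma~\ref{lem:wegner}, the left side is bounded on the
whole disc by a variable $W\ge1$ that does not depend on $t_a$ and has $\E W\le C\log^2n$.

The point $t_a$ is uniform on a diameter of the concentric disc of a quarter of the radius.
By Result~\ref{res:landau}, the mean over $t_a$ of $|e^{-a}\partial_{t_a}\tau/\tau|^{1/2}$ is at
most $CW$. Jensen's inequality now bounds the expectation in the lemma by
$2\log(1+C\E W)\le C\Lambda$.
\end{proof}

Write $\delta_uF(\bk)=F(\bk+u)-F(\bk)$. We write $Z\preceq Z'$ if $\E(Z-Z')_+\le C\Lambda$,
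and $Z\approx Z'$ if $\E|Z-Z'|\le C\Lambda$.

\begin{lemma}\label{lem:second}
Let $\bk\in\KK$ have entries in $[10,90]$. Then
\begin{enumerate}[(i)]
\item $\delta_{e_b-e_a}\delta_{e_c-e_a}F(\bk)\approx0$ for $b<a<c$;
\item $\delta_{2e_a}\delta_{e_a-e_b}F(\bk)\approx0$ for $a\ne b$;
\item $\delta_{e_b-e_a}\delta_{e_b-e_a}F(\bk)\preceq(b-a)/2$ for $a<b<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integer $N_0=2m(\bk)-2+|\bk|$ does not depend on $\bk$. Put $Y(z^j)=x_{N_0-j}$. Reversing
the order of the rows and columns gives
\[
\tau(\bk)=\det\Big(Y\Big(z^{i+j}\prod_a(z-t_a)^{k_a}\Big)\Big)_{i,j=0}^{m(\bk)-1}.
\]
Thus Lemma~\ref{lem:identities} applies to the $\tau$'s, after absorbing their common factors
into $Y$. By symmetry, the derivative with respect to one root equal to $t_a$ is
$\partial_{t_a}$ divided by the multiplicity of $t_a$. So Lemma~\ref{lem:logder} controls every
logarithmic derivative of a determinant that occurs. Moreover, by \eqref{eq:szego},
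\begin{equation}\label{eq:convert}
\delta_u\delta_vF=\delta_u\delta_v\log|\tau|+\tfrac12u^T\Gamma v+o(1).
\end{equation}

Let $a,b,c$ be distinct, $u=e_b-e_a$ and $v=e_c-e_a$. For the moment we allow $\bk$ to have
entries in $[5,95]$. Identity \eqref{eq:B} reads
\[
\frac{\tau(\bk)\tau(\bk+u+v)}{\tau(\bk+u)\tau(\bk+v)}
=\frac{(t_a-t_b)(t_a-t_c)}{t_b-t_c}
\Big(\frac{R_{t_b}'}{R_{t_b}}-\frac{R_{t_c}'}{R_{t_c}}\Big)(t_a).
\]
By Lemma~\ref{lem:logder} and \eqref{eq:Gamma},
\[
\delta_u\delta_v\log|\tau|\preceq\Gamma_{ab}+\Gamma_{ac}-\Gamma_{bc}-\Gamma_{aa}=-u^T\Gamma v .
\]
Then \eqref{eq:convert} gives
\begin{equation}\label{eq:onesided}
\delta_{e_b-e_a}\delta_{e_c-e_a}F(\bk)\preceq
\tfrac12\big(a+\min(b,c)-\min(a,b)-\min(a,c)\big).
\end{equation}
The right side is $0$ if $b<a<c$, and $(b-a)/2$ if $a<b<c$.

Similarly, let $u=2e_a$ and $v=e_a-e_b$. Identity \eqref{eq:C}, with $r=t_a$ and $s=t_b$, gives
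\[
\frac{\tau(\bk)\tau(\bk+u+v)}{\tau(\bk+u)\tau(\bk+v)}
=1+(t_a-t_b)\Big(\frac{\partial_1D[t_a,t_a,t_b]}{D[t_a,t_a,t_b]}-\frac{P'(t_a)}{P(t_a)}\Big).
\]
Since $e^a|t_a-t_b|\ge c$, we get
$\delta_u\delta_v\log|\tau|\preceq\Gamma_{ab}-\Gamma_{aa}=-\frac12u^T\Gamma v$. Hence
$\delta_u\delta_vF\preceq0$.

We have shown that the differences $Z$ in (i) and (ii) satisfy $Z\preceq0$.
Proposition~\ref{pro:compare} gives $\E F(\bk)=\E\log|\det H_{m(\bk)}|+o(1)$. In each of these
differences the dimensions cancel in pairs, so $\E Z=o(1)$. Therefore
$\E|Z|=2\E Z_+-\E Z\le C\Lambda$, which proves (i) and (ii).

For (iii), take $c=L$ and apply \eqref{eq:onesided} to both terms on the right of
\[
\delta_{e_b-e_a}\delta_{e_b-e_a}F(\bk)=\delta_{e_b-e_a}\delta_{e_c-e_a}F(\bk)
+\delta_{e_a-e_b}\delta_{e_c-e_b}F(\bk+2e_b-2e_a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:decouple}]
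Put $d=b-a$. We may assume that $d\ge\Lambda^3$. Let $v=e_b-e_a$ and $\bk_0=\bk+e_a+e_b$, and
define
\[
\Delta(\bk')=2F(\bk')-F(\bk'+v)-F(\bk'-v).
\]
By \eqref{eq:convert} and \eqref{eq:Gamma},
\[
\log\rho_{ab}(\bk)=\Delta(\bk_0)-d/2+O(1).
\]
So it suffices to bound $\P(\Delta(\bk_0)\ge d/3)$. We shall split $\Delta$ into pieces whose
signs can be reversed separately without changing its law.

Let $q=\lceil64\Lambda\rceil$. Choose $a=a_0<\dots<a_q=b$ with gaps $d_i=a_i-a_{i-1}\le2d/q$,
and put $v_i=e_{a_i}-e_{a_{i-1}}$. For $\bh\in\{-1,0,1,2\}^q$, write $\bh v=\sum_ih_iv_i$. Put
$f_i(h)=F(\bk_0+hv_i)$.

For $i<j$ we have $v_j=(e_{a_j}-e_{a_i})-(e_{a_{j-1}}-e_{a_i})$. Recall that
$\delta_{u+u'}F(\bk)=\delta_uF(\bk+u')+\delta_{u'}F(\bk)$ and
$\delta_{-u}F(\bk)=-\delta_uF(\bk-u)$. By Lemma~\ref{lem:second}(i), it follows that
$\delta_{v_i}\delta_{v_j}F\approx0$ at all the points $\bk_0+\bh v$. Summing $O(q^2)$ such
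differences, we get
\begin{equation}\label{eq:separable}
\E\Big|F(\bk_0+\bh v)-F(\bk_0)-\sum_i\big(f_i(h_i)-f_i(0)\big)\Big|\le Cq^2\Lambda .
\end{equation}

For $h\in\{0,1\}$, let $y_i(h)=2f_i(h)-f_i(h+1)-f_i(h-1)$. Parts (iii) and (ii) of
Lemma~\ref{lem:second} give, respectively,
\[
-y_i(h)\preceq d_i/2,\qquad
y_i(0)+y_i(1)=-\delta_{2v_i}\delta_{v_i}F(\bk_0-v_i)\approx0 .
\]
Let $\hat y_i$ be the point of $[-d_i/2,d_i/2]$ nearest to $y_i(0)$. Then
$y_i(h)\approx(-1)^h\hat y_i$. Since $v=\sum_iv_i$, \eqref{eq:separable} yields, for every
$\bh\in\{0,1\}^q$,
\begin{equation}\label{eq:signs}
\E\Big|\Delta(\bk_0+\bh v)-\sum_i(-1)^{h_i}\hat y_i\Big|\le C\Lambda^3 .
\end{equation}

Apply Proposition~\ref{pro:compare} with $\bj=\bh v$ to the three terms of $\Delta$. They have
the same dimension, and the same noise $X'$ serves for all three. Hence
\[
\P(\Delta(\bk_0)\ge d/3)\le\P(\Delta(\bk_0+\bh v)\ge d/4)+Cn^{-1/40}.
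\]
Now average over $\bh\in\{0,1\}^q$. Since $\sum_i\hat y_i^2\le d^2/(2q)$, Hoeffding's inequality
shows that $\sum_i(-1)^{h_i}\hat y_i\ge d/8$ has probability at most $e^{-q/64}\le1/\log n$.
With \eqref{eq:signs} and Markov's inequality, we obtain
\[
\P(\Delta(\bk_0)\ge d/3)\le\frac{C\Lambda^3}d+\frac1{\log n}+Cn^{-1/40}
\le\frac{C\Lambda^3}d,
\]
because $d\le\log n$.
\end{proof}

\subsection{Conclusion of the proof}

Fix $\eta\in(0,1)$. Put
\[
d_0=\lceil\Lambda^4/\eta\rceil,\qquad M=\lfloor(L-1)/(2d_0)\rfloor,\qquad
\mathcal A=\{d_0,2d_0,\dots,2Md_0\}.
\]
Thus $M$ is of order $\eta\log n/\Lambda^4$. We use this value of $M$ in the definition of
$m(\bk)$. For $S\subset\mathcal A$, let
\[
\bk_S=(50,\dots,50)+2\sum_{a\in S}e_a,\qquad V_S=V(n+M-|S|,\bk_S),\qquad s(S)=\sig H_{V_S}.
\]
Note that $m(\bk_S)=n+M-|S|$. By Proposition~\ref{pro:compare},
\begin{equation}\label{eq:law}
\text{the laws of $s(S)$ and $\sig H_{n+M-|S|}$ differ by $o(1)$ in total variation,}
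\end{equation}
uniformly in $S$.

For $a\notin S$, the space $V_{S\cup\{a\}}$ is a hyperplane in $V_S$. Hence
\[
\sigma_a(S):=s(S)-s(S\cup\{a\})=\sgn\big(\tau(\bk_S)\tau(\bk_S+2e_a)\big)\in\{-1,1\}.
\]
Suppose that $b\notin S\cup\{a\}$ and $\rho_{ab}(\bk_S)<1$. By \eqref{eq:A}, the product
$\tau(\bk_S)\tau(\bk_S+2e_a+2e_b)$ then has the sign of $\tau(\bk_S+2e_a)\tau(\bk_S+2e_b)$. This
means that $\sigma_a(S\cup\{b\})=\sigma_a(S)$. Write $\sigma_a=\sigma_a(\emptyset)$. Adding the
elements of $S$ one at a time, we get from Proposition~\ref{pro:decouple} that
\begin{equation}\label{eq:stable}
\P(\sigma_a(S)\ne\sigma_a)\le\sum_{b\in S}\frac{C\Lambda^3}{|a-b|}
\le\frac{C\Lambda^3\log(2M)}{d_0}\le C\eta .
\end{equation}

We first show that both signs occur often among the $\sigma_a$. By \eqref{eq:stable},
\[
\E\Big|s(\emptyset)-s(\mathcal A)-\sum_{a\in\mathcal A}\sigma_a\Big|\le C\eta M .
\]
By \eqref{eq:law} and Theorem~\ref{thm:upper}, $(s(\emptyset)-s(\mathcal A))/M\to0$ in
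probability. So, with probability at least $1-C\eta-o(1)$, we have $|\sum_a\sigma_a|\le M$. On
this event each sign occurs at least $M/2$ times.

Choose a uniform perfect matching of $\mathcal A$, independently of everything else. Let $Z$ be
the number of its pairs $\{a,a'\}$ with $\sigma_a\ne\sigma_{a'}$. Given signs as above, $Z$ has
mean at least $3M/8$ and variance $O(M)$. Therefore
\begin{equation}\label{eq:Z}
\P(Z<M/4)\le C\eta+o(1).
\end{equation}

Now form $S$ by picking one element from each pair with independent fair coins. Let
$\mathcal F$ be generated by $X$, the $t_a$ and the matching. Write
\[
s(S)=\mathcal E(S)-\sum_{a\in S}\sigma_a .
\]
Given $\mathcal F$, the last sum is a constant plus a sum of $Z$ independent fair signs. If
$S'$ is the set chosen from all pairs but one, and $a$ belongs to the remaining pair, then
$\mathcal E(S'\cup\{a\})=\mathcal E(S')+\sigma_a-\sigma_a(S')$. So \eqref{eq:stable} and the
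Efron--Stein inequality give
\[
\E\var(\mathcal E(S)\mid\mathcal F)\le C\eta M .
\]
Let $\kappa=\eta^{1/3}$. We apply Chebyshev's inequality to
$\mathcal E(S)-\E[\mathcal E(S)\mid\mathcal F]$, and we use the fact that a sum of $Z$ fair
signs takes each value with probability at most $C/\sqrt Z$. With \eqref{eq:Z}, this gives,
uniformly in $y$,
\[
\P\big(|s(S)-y|\le\kappa\sqrt M\big)\le\frac{C\eta}{\kappa^2}+C\kappa+C\eta+o(1)
\le C\eta^{1/3}+o(1).
\]
Since $|S|=M$, \eqref{eq:law} gives the same bound for $\sig H_n$. Finally,
$\kappa\sqrt M\ge c\,\eta^{5/6}\sqrt{\log n}/\Lambda^2$. As $\eta$ was arbitrary, this proves
Theorem~\ref{thm:lower}.\qed

\begin{remark}
By the Hermite--Hurwitz theorem (see \cite{HT}), $\sig H_n$ is the Cauchy index of the
rational function of degree $n$ whose expansion at infinity begins with
$\sum_{k=0}^{2n-1}x_kz^{-k-1}$. So \eqref{eq:main} also describes the topological degree, on
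the real projective line, of the diagonal Pad\'e approximant of a Gaussian power series. In
particular, with probability tending to $1$, this approximant has at least
$(\log n)^{1/2-o(1)}$ real poles.
\end{remark}

\begin{remark}
We expect that $\var(\sig H_n)\sim c\log n$ and that the signature is asymptotically normal,
but we prove neither statement. Our lower bound concerns only the level $y=0$. Both theorems
use exact symmetries of Gaussian white noise, and the proofs do not cover other entry
distributions or band matrices.
\end{remark}

\end{document}
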